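# A Short Proof of Linear Optimality for Gaussian Teams with Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider static teams with a Gaussian state of nature, a quadratic cost, and expected quadratic constraints that are convex in the decisions. Gattami showed that linear decisions are optimal, using Radner's theorem, Lagrange multipliers and a minimax theorem. We give a short proof that uses none of these. Each player replaces its decision by the linear regression of that decision on its own measurement, and this increases neither the cost nor any constraint function. We then extend the proof to countably many players. Finally, we show by an example that the worst case analogue stated in the same paper is false.

## I. Introduction

We consider a group of players who share an objective but act on different measurements. Such team problems go back to Marschak [1]. Radner [2] proved that linear decisions are optimal in the static linear quadratic Gaussian case, and Ho and Chu [3] carried this over to dynamic teams with partially nested information. Gattami [4], [5] added expected quadratic constraints, such as power limits. The main result of [5], Theorem 2 there, says that linear decisions remain optimal. A remark after it extends the statement to general linear measurements and to countably many players.

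The only proof we know of is the one in [4], [5]. It moves the constraints into a Lagrangian, normalizes the multipliers, applies Radner's theorem for each choice of multipliers, restricts the gains to a compact set, and exchanges minimum and maximum. This route needs care, because a feasible problem may have no Lagrange multiplier.

**Example 1.** Let one player observe $x\sim\mathcal N(0,1)$ and minimize $\mathbf E(u-x)^2$ subject to $\mathbf Eu^2\le0$. The optimal value is $1$. For every $\lambda\ge0$, the minimum of $\mathbf E(u-x)^2+\lambda\mathbf Eu^2$ is $\lambda/(1+\lambda)<1$, attained at the infeasible decision $u=x/(1+\lambda)$.

We avoid duality by turning any decision into a linear one that is at least as good for all the quadratic forms at once. Only two textbook facts are needed:

- Jointly Gaussian vectors that are uncorrelated are independent.
- A nonempty closed convex set in a Hilbert space has a unique point nearest to a given point. For a closed subspace, this is the orthogonal projection.

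Radner's theorem is not assumed. It comes out as the case without constraints.

The ingredients have earlier sources. The splitting in Lemma 1 is the Bussgang decomposition of signal processing [6]; see [7, Sec. V-A] for componentwise nonlinearities. For a single controller, Gattami [8, Sec. III] observed that removing a part of the control that is uncorrelated with the state preserves convex quadratic constraints. The passage from uncorrelated to independent also occurs in the proofs of Radner's theorem in [4], [5], where it is applied to the gradient of one fixed cost. Our contribution is to apply the decomposition player by player to an arbitrary decision. The result respects the information structure and does not depend on the cost, so the constraints need no separate treatment.

## II. Notation

All vectors are real. Random vectors that agree almost surely are identified.

| Symbol | Meaning |
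|---|---|
| $A^*$ | The transpose, or adjoint, of $A$. |
| $A\succeq0$, $A\succ0$ | $A$ is symmetric and positive semidefinite, respectively positive definite. |
| $\mathcal N(0,X)$ | The Gaussian distribution with mean zero and covariance $X\succeq0$. |
| $y_i=C_ix$ | The measurement of player $i$, in $\mathbb R^{p_i}$. |
| $u=(u_1,\dots,u_N)$ | The stacked decisions, with $u_i\in\mathbb R^{m_i}$. |
| $\mathcal H$ | The Hilbert space of random vectors $u$ with $\mathbf E\lvert u\rvert^2<\infty$. |
| $\mathcal U$ | The set of $u\in\mathcal H$ with $u_i=\mu_i(y_i)$ for measurable functions $\mu_i$. |
| $\mathcal Z$ | The set of $u\in\mathcal H$ with $u_i=K_iy_i$ for matrices $K_i$. |

## III. The Linear Part of a Gaussian Team Decision

Let $x\sim\mathcal N(0,X)$ take values in $\mathbb R^n$, and let the matrices $C_1,\dots,C_N$ be arbitrary. No covariance is assumed to be invertible.

**Lemma 1.** *Every $u\in\mathcal U$ can be written as $u=z+e$ with $z\in\mathcal Z$ and*

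$$\mathbf E\{xe^*\}=0,\qquad \mathbf E\{ze^*\}=0.\tag{1}$$

**Proof.** Fix a player $i$. Project each coordinate of $u_i$ and of $x$, in mean square, onto the linear span of the coordinates of $y_i$. This gives

$$u_i=K_iy_i+e_i,\qquad x=A_iy_i+w_i,$$

with $\mathbf E\{y_ie_i^*\}=0$ and $\mathbf E\{y_iw_i^*\}=0$. The vectors $w_i$ and $y_i$ are jointly Gaussian, have mean zero and are uncorrelated, so they are independent. Since $e_i$ is a function of $y_i$,

$$\mathbf E\{xe_i^*\}=A_i\mathbf E\{y_ie_i^*\}+\mathbf E\{w_i\}\,\mathbf E\{e_i^*\}=0.$$

This holds for every $i$, so $\mathbf E\{xe^*\}=0$. The vector $z=(K_1y_1,\dots,K_Ny_N)$ is a linear function of $x$, so $\mathbf E\{ze^*\}=0$ too. ∎

## IV. Gaussian Team Problems with Quadratic Constraints

For $j=0,\dots,M$, let $Q_j$ and $R_j$ be symmetric, and put

$$J_j(u)=\mathbf E\begin{bmatrix}x\\u\end{bmatrix}^*\begin{bmatrix}Q_j&S_j\\S_j^*&R_j\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}.$$

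The constrained team problem is

$$\min_{u\in\mathcal U}\ J_0(u)\quad\text{subject to}\quad J_j(u)\le\gamma_j,\quad j=1,\dots,M.\tag{2}$$

As in [4, Sec. 4], feasibility means that the constraints can be met at finite cost. When $R_0\succ0$, the integrand of $J_0$ is at least $\delta|u|^2-c|x|^2$ for some $\delta,c>0$. Thus the condition $\mathbf E|u|^2<\infty$ excludes only decisions of infinite cost.

**Theorem 1.** *Let $R_0\succ0$ and $R_1,\dots,R_M\succeq0$, and suppose that (2) is feasible. Then (2) has a unique optimal decision, and it is linear: $u_i=K_iy_i$ for all $i$.*

**Proof.** Let $u$ be feasible, and write $u=z+e$ as in Lemma 1. By (1), the cross terms in $J_j(z+e)$ vanish, so

$$J_j(u)=J_j(z)+\mathbf E\{e^*R_je\}\ \ge\ J_j(z),\qquad j=0,\dots,M.\tag{3}$$

Hence $z$ is feasible, and $J_0(z)<J_0(u)$ unless $u=z$. It remains to minimize $J_0$ over the set $\mathcal F$ of feasible linear decisions, which we have just shown to be nonempty.

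The set $\mathcal F$ is closed and convex, because $\mathcal Z$ is a finite-dimensional subspace and each $J_j$ is continuous and convex. Give $\mathcal H$ the equivalent Hilbert norm $\|u\|^2=\mathbf E\{u^*R_0u\}$, and put $L=-R_0^{-1}S_0^*$. Then $J_0(z)$ equals $\|z-Lx\|^2$ plus a constant. So the unique minimizer is the point of $\mathcal F$ nearest to $Lx$. ∎

Theorem 2 of [5] is the case where $y_1,\dots,y_N$ are the blocks of $x$. It also assumes that the whole matrix defining $J_0$ is positive semidefinite, which we did not need. Noisy measurements $y_i=C_ix+v_i$, with $(x,v)$ zero-mean Gaussian, are covered by appending $v$ to $x$. Taking $M=0$ gives Radner's theorem.

**Remark.** The Gaussian assumption served only to give $\mathbf E\{xe_i^*\}=0$. By conditioning on $y_i$, this holds for any square-integrable $x$ such that each $\mathbf E\{x\mid y_i\}$ is linear in $y_i$. Centered elliptical distributions, used in team problems by Chu [9], are an example. The condition is also necessary if Theorem 1 is to hold for all cost data, since the cost $\mathbf E\sum_i|u_i-x|^2$ has the unique minimizer $u_i=\mathbf E\{x\mid y_i\}$.

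## V. Teams with Countably Many Players

Now let $N=\infty$. The state $x$ is a sequence of jointly Gaussian variables with mean zero and $\mathbf E|x|^2<\infty$, where $|\cdot|$ is the norm of $\ell^2$. Each $y_i$ and $u_i$ is finite-dimensional, and $u$ takes values in $\ell^2$. The operators $C_i,Q_j,S_j,R_j$ are bounded, and $Q_j,R_j$ are self-adjoint. The definitions of $\mathcal H$, $\mathcal U$, $\mathcal Z$ and $J_j$ are unchanged.

**Theorem 2.** *Let $R_0,\dots,R_M\succeq0$, and suppose that (2) is feasible.*

1. *For every feasible decision there is a feasible linear decision with no larger cost.*
2. *If $h^*R_0h>0$ for all $h\ne0$, there is at most one optimal decision, and any optimal decision is linear.*
3. *If $R_0-\delta I\succeq0$ for some $\delta>0$, an optimal decision exists.*

**Proof.** Define $z_i=K_iy_i$ and $e_i$ as in Lemma 1. Projection gives $\mathbf E|z_i|^2\le\mathbf E|u_i|^2$, so $z\in\mathcal Z$ and $e\in\mathcal H$.

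The proof of Lemma 1, applied to one coordinate of $x$ at a time, shows that all coordinates of $e$ are orthogonal in mean square to all coordinates of $x$. They are then orthogonal to the coordinates of $z$, which are mean square limits of linear combinations of coordinates of $x$.

Consequently, $\mathbf E\{x^*S_je\}$ and $\mathbf E\{z^*R_je\}$ vanish if $x$, $z$ and $e$ are truncated to finitely many coordinates. The truncations converge in mean square and the operators are bounded, so both terms vanish without truncation. This proves (3), and hence part 1.

In part 2, (3) forces $e=0$ for an optimal $u$. Uniqueness follows because $J_0$ is strictly convex and the feasible set is convex.

For part 3, note that $\mathcal Z$ is closed. Indeed, convergence in $\mathcal H$ implies convergence of each block, and each block ranges over a finite-dimensional space. Since $R_0$ has a bounded inverse, the nearest point argument of Theorem 1 applies unchanged. ∎

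This covers the extension to $N=\infty$ remarked on in [5]. With $M=0$ it gives the infinite-dimensional Radner theorem [5, Theorem 1] for zero-mean variables. For existence, positive definiteness must be understood in the uniform sense of part 3, as the next example shows.

**Example 2.** Let all players observe the same $\xi\sim\mathcal N(0,1)$, and let

$$J_0(u)=\mathbf E\Big\{(u_1-\xi)^2+\sum_{i\ge1}(u_{i+1}-u_i)^2\Big\}.$$

Here $R_0$ is bounded and $h^*R_0h>0$ for $h\neq0$. For a positive integer $k$, the decision $u_i=\max(1-i/k,0)\,\xi$ costs $1/k$. Zero cost would require $u_i=\xi$ for all $i$, and this sequence is almost surely not in $\ell^2$.

## VI. A Counterexample for Deterministic Teams

Theorems 1 and 2 do not depend on this section, which explains why we do not prove their worst case analogue.

Let player $i$ observe the block $x_i$ of $x$. Let $q_j(x,u)$ be the integrand of $J_j$, with $R_0\succ0$ and $R_1,\dots,R_M\succeq0$. Theorem 4 of [5] asserts that if some decision $u_i=\mu_i(x_i)$ satisfies

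$$q_j(x,u)\le0\quad\text{for all }x\text{ and }j=0,\dots,M,\tag{4}$$

then some linear decision does too. The case $M=0$ is the result of Gattami, Bernhardsson and Rantzer [10]. The assertion fails for $M=1$.

**Example 3.** Take three players with $x_i\in\mathbb R^2$ and $u_i\in\mathbb R$. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, so that $|a_i-a_l|=\sqrt3$ for $i\ne l$. Put

$$q_0=\sum_{i=1}^3\Big((u_i-a_i^*x_i)^2-\tfrac34|x_i|^2\Big),\qquad q_1=\sum_{i<l}\Big((u_i-u_l)^2-|x_i-x_l|^2\Big).$$

Then $R_0=I$ and $R_1\succeq0$. Let every player use $u_i=f(x_i)$, where

$$f(\xi)=\tfrac12\Big(\max_l a_l^*\xi+\min_l a_l^*\xi\Big).$$

The three numbers $a_l^*\xi$ lie in an interval of length at most $\sqrt3\,|\xi|$ with midpoint $f(\xi)$. Hence $q_0\le0$. The maximum and the minimum are both $1$-Lipschitz in $\xi$, so $f$ is too, and $q_1\le0$. Thus (4) holds.

Suppose that a linear decision $u_i=k_i^*x_i$ satisfies (4). Evaluating $q_1$ at all points with $x_1=x_2=x_3$ shows that the $k_i$ equal a common vector $k$. At $x=(a_1,a_2,a_3)$ we then get

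$$q_0=\sum_{i=1}^3(k^*a_i-1)^2-\tfrac94=\sum_{i=1}^3(k^*a_i)^2+\tfrac34>0,$$

a contradiction.

The argument in [5] obtains, for each covariance $X$, a gain that satisfies the constraints in expectation. The step that fails is the passage to a single gain valid for all $X$.

## VII. Conclusions

Linear optimality in constrained Gaussian teams follows from the identity (3). The nonlinear part of a decision is uncorrelated with the state, so it adds a nonnegative amount to every expected quadratic form that is convex in the decisions. The proof covers finitely or countably many players and singular covariances, and it needs no constraint qualification. In the worst case setting, two quadratic inequalities can already force nonlinear decisions.
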